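# Sample Complexity versus Number of Parameters for Bounded Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

The polynomials of degree at most $\nu$ in each of $n$ variables have $d=(\nu+1)^n$ parameters. We ask how much easier they are to learn when their values on the unit cube must lie in $[0,1]$, and we answer this up to absolute constants for all $n,\nu\ge2$. The saving is a factor of $\lambda=n\log\min(n,\nu)$. At every scale $\gamma$ below an absolute constant, the fat-shattering function is of order $d/(1+\gamma^2\lambda)$. For arbitrary targets and distributions, the sample complexity is of order $(d/\lambda+\log(1/\delta))/\epsilon^2$. Thus the saving persists at all accuracies, although the fat-shattering function equals $d$ at small enough scales.

## 1 Introduction

Bartlett and Williamson [3] proved that a hypothesis class with small approximation error has a large fat-shattering function. They tested their bound on the class $\mathcal P_{n,\nu}$ of polynomials that have degree at most $\nu$ in each variable and map $[0,1]^n$ into $[0,1]$. In doing so they stated that $\mathrm{fat}_{\mathcal P_{n,\nu}}(\gamma)=d$ for all $\gamma\le1/2$.

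Their comparison needs only the upper bound, which is correct. Equality holds for $\nu=1$, but it overlooks the restriction on the range. For instance, a quadratic with values in $[0,1]$ cannot take the values $1,1,0$ at three successive points. We determine what the restriction is worth. It has no effect on multilinear polynomials, saves a factor of order $n$ at each fixed degree $\nu\ge2$, and saves a factor of order $n\log n$ when $\nu\ge n$.

For a convex symmetric class, shattering amounts to interpolation with a bound on the norm (see Mendelson and Schechtman [10]). In one variable this is a problem of Erdős. The results of Olevskii and Ulanovskii [11] and Yang [14] show that, for small $\gamma$ and large degree, the fat-shattering function falls short of $d$ by a proportion $\exp(-\Theta(1/\gamma))$. In $n$ variables, products of one-dimensional constructions leave a gap that is exponential in $n$. Boundedness is also known to help with polynomials of low total degree under the uniform distribution on the Boolean cube [6]. A factor $\sqrt{n\log n}$ occurs in the work of Aubrun and Szarek [1] on tensor powers, as the gap between their upper and lower volume estimates. We know of no earlier bound on the distribution-free sample complexity of $\mathcal P_{n,\nu}$ that improves on counting parameters.

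Our upper bound tests a bounded polynomial at points chosen according to its linear response to Gaussian noise. One test uses exponential weights, in the manner of Riesz products and of second moment arguments for multiplicative chaos [9]. Our lower bound combines the entropy method of Beck and Spencer (see [12]) with Sauer's lemma, which Elton [5] used for a related purpose.

Section 2 fixes notation. Section 3 contains the theorem and its proof, with four lemmas deferred to the appendix. Section 4 gives an example, and Section 5 lists open problems.

## 2 Definitions and Notation

Logarithms are to base two. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. We assume $n,\nu\ge2$ and put
$$N=\nu+1,\qquad d=N^n,\qquad \lambda=n\log\min(n,\nu).$$
The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_2,\|\cdot\|_4$ are Schatten norms.

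**Definition 1** *A class $F$ $\gamma$-shatters $x_1,\dots,x_m$ if there are $r_1,\dots,r_m$ such that, for each $\sigma\in\{-1,1\}^m$, some $f\in F$ has $\sigma_j(f(x_j)-r_j)\ge\gamma$ for all $j$. The largest such $m$ is $\mathrm{fat}_F(\gamma)$.*

**Definition 2** *The sample complexity $m_0(\epsilon,\delta)$ of $F$ is the least $m$ for which some algorithm has the following property. For any distribution $P$ and measurable $[0,1]$-valued target $t$, given the values of $t$ at $m$ independent points from $P$, with probability more than $1-\delta$ it returns an $f\in F$ for which $\int|f-t|\,dP$ is within $\epsilon$ of the infimum over $F$.*

### Polynomials as vectors

Rescale the domain to $[-1,1]^n$. Then $\mathcal P_{n,\nu}=(1+B)/2$, where $B$ consists of the polynomials of the same degrees that are bounded by one in absolute value.

Let $P_\nu$ be the Legendre polynomial, and let $Y$ be the set of $N$ zeros of $(1-t^2)P_\nu'(t)$. Let $\ell(t)\in\mathbb R^Y$ be the vector of Lagrange basis polynomials for these nodes. Fejér's identity [7] is
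$$1-|\ell(t)|^2=\frac{(1-t^2)P_\nu'(t)^2}{\nu(\nu+1)}.\tag{1}$$
We identify a polynomial with its vector of values on the grid $Y^n$. Its value at $t$ is its inner product with the *evaluation vector* $\ell(t_1)\otimes\dots\otimes\ell(t_n)$, which has length at most one. At a grid point $x$, this is the basis vector $e_x$.

Put $\|q\|_*=\sup_{f\in B}\langle q,f\rangle$, in any number of variables. Then $|q|\le\|q\|_*$ and $\|q\otimes q'\|_*\le\|q\|_*\|q'\|_*$. Also $|f|\le\sqrt d$ for $f\in B$.

Call a node $y$ *active* if $|y|\le1/2$, and let $\alpha$ be the proportion of active nodes. Define $N\times N$ matrices by
$$De_y=\frac{\ell'(y)}{|\ell'(y)|},\qquad \tilde R(\theta)e_y=\ell\Big(y+\frac{\theta}{|\ell'(y)|}\Big),\qquad R(\theta)e_y=\cos\theta\,e_y+\sin\theta\,De_y$$
for active $y$. For the other nodes, put $De_y=0$ and $\tilde R(\theta)e_y=R(\theta)e_y=e_y$.

**Lemma 3** *We have $\alpha\ge c$, $\|D\|\le C$ and $De_y\perp e_y$. Moreover:*

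1. *For $|\theta|\le c$, $\ \|\tilde R(\theta)-I-\theta D\|\le C\theta^2$ and $1-C\theta^2/\nu\le|\tilde R(\theta)e_y|^2\le1$.*
2. *For all real $\theta$, $\ \|e_y+\theta De_y\|_*\le e^{C\theta^2}$.*
3. *For $i\ge1$, the evaluation vectors have a Euclidean $2^{-i}$-net of size at most $de^{Ci\lambda}$.*

## 3 Results

**Theorem 4** *There is an absolute constant $\gamma_0>0$ such that the following hold for all $n,\nu\ge2$.*

*a. For $0<\gamma\le\gamma_0$,*
$$\mathrm{fat}_{\mathcal P_{n,\nu}}(\gamma)\asymp\frac{(\nu+1)^n}{1+\gamma^2\,n\log\min(n,\nu)}.$$
*The upper bound holds for every $\gamma>0$.*

*b. For $0<\epsilon,\delta\le c$, the sample complexity of $\mathcal P_{n,\nu}$ satisfies*
$$m_0(\epsilon,\delta)\asymp\frac1{\epsilon^2}\left(\frac{(\nu+1)^n}{n\log\min(n,\nu)}+\log\frac1\delta\right).$$

The theorem follows from two propositions.

**Proposition 5** *Let $g$ be a standard Gaussian vector in $\mathbb R^m$, let $f:\mathbb R^m\to B$ be measurable, and put $T=\mathbf E f(g)g^T$. If $\|T\|\le1$, then $\|T\|_2^2\le Cd/\lambda$.*

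**Proposition 6** *If $n\ge C$ and $Cd/\lambda\le m\le cd$, then $\mathrm{fat}_{\mathcal P_{n,\nu}}\big(c\sqrt{d/(m\lambda)}\big)\ge m/10$.*

**Proof (of Theorem 4)** We first show that any points $x_1,\dots,x_m$ satisfy
$$\mathbf E\sup_{f\in B}\sum_jg_jf(x_j)\le C\sqrt{md/\lambda}.\tag{2}$$
Let $f(g)$ attain the supremum, and define $T$ as above. Let $A$ be the map that evaluates a polynomial at the $m$ points, so $\|A\|_2^2\le m$.

For $0\le J\le I$, averaging $f(Jg+(I-J^2)^{1/2}g')$ over an independent Gaussian $g'$ replaces $T$ by $TJ$. Hence Proposition 5 shows that the singular values $s_i$ of $T$ satisfy $\sum_i\min(s_i^2,1)\le Cd/\lambda$. Let $\Pi$ project onto the right singular vectors with $s_i>1$. The left side of (2) is
$$\mathbf E\langle\Pi g,Af(g)\rangle+\operatorname{tr}\big(AT(I-\Pi)\big)\le\sqrt{m\operatorname{rank}\Pi}+\sqrt m\,\|T(I-\Pi)\|_2,$$
which proves (2).

(a) Suppose $m$ points are $\gamma$-shattered. Subtracting the functions for $\sigma$ and $-\sigma$ gives an $f\in B$ with $\sigma_jf(x_j)\ge2\gamma$ for all $j$. Thus $m\le d$, and (2) gives $m\le Cd/(\gamma^2\lambda)$.

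For large $n$, the lower bound is Proposition 6 with $m=\lfloor cd\min(1,1/(\gamma^2\lambda))\rfloor$. For bounded $n$, use the Hermite–Fejér basis on $\lfloor N/2\rfloor$ Chebyshev nodes. Its members have degree at most $\nu$, are nonnegative, and sum to one. Their products give $\mathrm{fat}(1/2)\ge3^{-n}d$.

(b) By symmetrization, contraction and bounded differences (see [2]), inequality (2) bounds the excess error of empirical minimization by $C\sqrt{(d/\lambda+\log(1/\delta))/m}$ with probability more than $1-\delta$.

For the lower bound, take $k\ge cd/\lambda$ points that are $\gamma_0$-shattered, with the uniform distribution. Label $x_j$ by $1$ with probability $(1+\zeta\sigma_j)/2$ and by $0$ otherwise, where $\zeta=4\epsilon/\gamma_0$.

A learner as in Definition 2 solves this noisy problem with parameters $(2\epsilon,2\delta)$. To see this, replace each point by a cluster of distinct points, and draw the target's values on them independently. Let the clusters grow in number and shrink in diameter. The probability of sampling a point twice tends to zero. Since $B$ is equicontinuous, the errors converge in probability, uniformly over the class, to those of the noisy problem.

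The noisy error of $(1+f)/2$ is $(1-\zeta Q)/2$, where $Q=k^{-1}\sum_j\sigma_jf(x_j)$. Success therefore requires $Q\ge\gamma_0$, so $\mathbf EQ\ge\gamma_0/2$ for small $\delta$. For uniform $\sigma$, Pinsker's inequality applied to each sign gives $\mathbf EQ\le C\zeta\sqrt{m/k}$. Hence $m\ge ck/\epsilon^2$. The learner also distinguishes the two constant sign vectors, so the Bretagnolle–Huber inequality gives $8\delta\ge e^{-Cm\zeta^2}$. □

### Perturbing the grid

Proposition 5 is trivial for bounded $n$. From now on $n$ is large, and $o(1)$ tends to zero as $n\to\infty$, uniformly in $\nu$ and $T$.

Fix disjoint sets of coordinates $I_0,\dots,I_{20},I_*$, each of size $h=\lfloor n/22\rfloor$. Put
$$s=\max\big(s_0,\min(n,\nu)^{1/10}\big),\qquad u^2=c_0n\log s,$$
where $s_0,c_0$ are the constants of Lemma 8. Then $s\le n^{1/10}$ and $u^2\asymp\lambda$.

A subscript $i$ indicates that a matrix acts on coordinate $i$, and $D_U=\prod_{i\in U}D_i$. Each $D_Ue_x$ is zero or a unit vector. It is supported on grid points that differ from $x$ exactly in $U$. For fixed $x$, these supports are therefore disjoint.

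Let $\theta_i$, $i\in I_*$, be independent and uniform on $[-a,a]$. Choose $a$ so that $\beta=\mathbf E\sin^2\theta_i$ equals $s/(\alpha h)$, which makes $a^2\asymp s/n$. Put $R_\theta=\prod_{I_*}R_i(\theta_i)$, and define $\tilde R_\theta$ likewise.

Let $A(x)$ be the set of $i\in I_*$ for which $x_i$ is active. Call $x$ *regular* if $|A(x)|\ge\alpha h/2$. All but $e^{-cn}d$ grid points are regular. We have
$$R_\theta e_x=\sum_{S\subset A(x)}c_SD_Se_x,\qquad c_S=\prod_{i\in S}\sin\theta_i\prod_{i\in A(x)\setminus S}\cos\theta_i.$$
The random variables $c_S$ are orthogonal, and $\mathbf Ec_S^2=\pi_x(S):=\beta^{|S|}(1-\beta)^{|A(x)|-|S|}$. If $P$ projects onto the active nodes, then
$$\sum_{x,S}z^{|S|}\pi_x(S)\,D_Se_x(D_Se_x)^T=\prod_{i\in I_*}(I-\beta P+z\beta DD^T)_i.\tag{3}$$
Write $M=\mathbf ER_\theta R_\theta^T$ for the value of (3) at $z=1$.

On the other blocks we use independent uniform signs $\xi_i$ and a constant $0<\eta<1$, to be chosen later. Put
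$$Z_j=\frac1{\sqrt h}\sum_{i\in I_j}\xi_iD_i,\qquad \tilde Z_j=\frac1{2\eta}\Big(\prod_{i\in I_j}\big(I+\tfrac{\eta\xi_i}{\sqrt h}D_i\big)-\prod_{i\in I_j}\big(I-\tfrac{\eta\xi_i}{\sqrt h}D_i\big)\Big).$$
Let $Z'=Z_1\cdots Z_{20}$ and $Z=Z_0Z'$, and define $\tilde Z',\tilde Z$ likewise. Put $W=\mathbf EZZ^T$. Orthogonality of the monomials in $\xi$, and Part 2 of Lemma 3, give
$$\|W\|\le C,\qquad \mathbf E(\tilde Z-Z)(\tilde Z-Z)^T\le C\eta^4I,\qquad \|\tilde Z\tilde R_\theta e_x\|_*\le C_\eta.\tag{4}$$
The same bounds hold with $Z',\tilde Z'$. Here $C_\eta$ depends only on $\eta$.

Below, $\int$ denotes summation over $x\in Y^n$ and expectation over $\xi,\theta$. This measure has total mass $d$.

The next lemma says that the product matrices we meet are nearly scalar.

**Lemma 7** *Let $E$ be an $N\times N$ matrix with $\|E\|\le Cs/n$. Put $\tau=\operatorname{tr}E/N$ and $X=(1+\tau)^{-h}\prod_{I_*}(I+E)_i$. Then*
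$$\|X-I\|_4^4+\|WX-\alpha^{21}I\|_4^4\le Cds^4/n^2.$$
*If $0\le\Sigma\le I$ has trace $\rho d$, where $\rho\ge1/(n\log s)$, then*
$$\operatorname{tr}(\Sigma X)=(1+o(1))\rho d,\qquad \operatorname{tr}(\Sigma WX)=(\alpha^{21}+o(1))\rho d.$$

In particular, the eigenvalues of $M$ that exceed $2$ sum to at most $Cds^4/n^2$. The same holds for its diagonal entries.

The following moment estimate is the source of the logarithm in $\lambda$.

**Lemma 8** *There are absolute constants $s_0,c_0$ with the following property. Let $x$ be regular, and let $r=\sum q_Sc_S$, where the sum is over $s/2\le|S|\le2s$ and $|q|\le s^3$. Then*
$$\sum_{p\ge3}\frac{u^{2p}}{p!}\,\mathbf E\min(1,|r|)^p\le n^{-s/10}\,\mathbf Er^2.$$

### The upper bound

In the setting of Proposition 5, put $\Sigma=TT^T$ and $\rho=\operatorname{tr}\Sigma/d$. We may assume $\rho\ge1/(n\log s)$. Split $\Sigma$ into its diagonal part $\Sigma_0$ and its off-diagonal part $\Sigma_1$.

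**Lemma 9** *Let $(U,U')$ range over pairs of sets of equal size, each consisting of one element of every block $I_0,\dots,I_{20}$ and at most $2s$ elements of $A(x)$. Then*
$$h^{-21}\sum_x\sum_{U,U'}\pi_x(U\cap I_*)\,\langle D_Ue_x,\Sigma_1D_{U'}e_x\rangle^2\le Cs^3\rho d/n.$$
*If only sets disjoint from $I_*$ are used, and $\pi_x$ is replaced by $1$, the bound is $C\rho d/n$.*

We also use three elementary observations.

*Testing.* Let $L$ be a square-integrable, odd, vector-valued function of $g$. Write $L=\Lambda g+L'$, where $L'$ collects its Hermite components of degree at least three. Pairing $L$ with $f(g)$ gives
$$\langle T,\Lambda\rangle\le\mathbf E\|L\|_*+\big(d\,\mathbf E|L'|^2\big)^{1/2}.\tag{5}$$

*Truncation.* Suppose $VV^T\le G_0+G_1$, where $G_0>0$ and $G_1\ge0$. Then $Q=G_0(G_0+G_1)^{-1}$ satisfies
$$QV(QV)^T\le G_0,\qquad \|V-QV\|_2^2\le\operatorname{tr}G_1,\tag{6}$$
because $G_j(G_0+G_1)^{-1}G_j\le G_j$. If $G_0$ is scalar, then $\|Q\|\le1$. We obtain such decompositions from the inequality $\Gamma\le\kappa I+\Gamma^2/(4\kappa)$, valid for symmetric $\Gamma$ and $\kappa>0$.

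*Compression.* If $\zeta$ is a random unit vector in $\mathbb R^J$ with $\mathbf E\zeta\zeta^T=I/J$, then
$$\mathbf E\|(\zeta^T\otimes I)\Gamma(\zeta\otimes I)\|_2^2\le\mathbf E\|\Gamma(\zeta\otimes I)\|_2^2=\|\Gamma\|_2^2/J.\tag{7}$$
We apply this to the coefficients of $Z$ and of $Z'$ in terms of the $D_U$.

**Proof (of Proposition 5)** The first step gains a factor of $n$, and shows that the variance of $Tg$ is locally spread out. The second step uses this to gain the logarithm.

*Step 1.* For $\omega=(x,\xi)$, let $V_\omega$ and $\tilde V_\omega$ have rows $T^TD_iZ'e_x$ and $T^TD_i\tilde Z'e_x$, for $i\in I_0$. Write $V_\omega V_\omega^T=\Delta_x+\Gamma_\omega$, where the two terms come from $\Sigma_0$ and $\Sigma_1$. By disjointness of supports, $\Delta_x$ is diagonal and does not depend on $\xi$. Put $b(x)=\operatorname{tr}\Delta_x\le h$. Lemma 7 gives
$$\sum_xb(x)=h\operatorname{tr}(\Sigma_0W)=(\alpha^{21}+o(1))h\rho d.\tag{8}$$
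From (4), (7) and Lemma 9,
$$\int\|V_\omega\|_2^2\le Cn\rho d,\qquad\int\|\tilde V_\omega-V_\omega\|_2^2\le C\eta^4n\rho d,\qquad\int\|\Gamma_\omega\|_2^2\le C\rho d.\tag{9}$$
We claim that, for some $K=K(\eta)\ge1$ and all large $n$,
$$\sum_{b(x)>K}b(x)\le C\eta^2n\rho d.\tag{10}$$

Let $\int'$ denote the integral restricted to $b=b(x)>K$. There, apply (6) with $G_0=\Delta_x+(b/h)I$ and $G_1=h\Gamma_\omega^2/(4b)$. This gives
$$\int'\|V_\omega-QV_\omega\|_2^2\le Cn\rho d/K.\tag{11}$$
The matrix $O_\omega=G_0^{-1/2}QV_\omega$ is a contraction. Also $\|G_0^{-1/2}Q\|\le\|(G_0+G_1)^{-1/2}\|\le\sqrt n$.

With an independent standard Gaussian $g'$ and a small absolute constant $c_1$, put
$$\vartheta=c_1b^{-1/2}G_0^{1/2}\big(O_\omega g+(I-O_\omega O_\omega^T)^{1/2}g'\big).$$
Its coordinates are independent centred Gaussians, with total variance $2c_1^2$. Define
$$\Phi_\omega=\frac{\sqrt b}{2c_1}\Big(\prod_{i\in I_0}(I+\vartheta_iD_i)-\prod_{i\in I_0}(I-\vartheta_iD_i)\Big)\tilde Z'e_x,\qquad L=\int'\mathbf E[\Phi_\omega\mid g].$$
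Part 2 of Lemma 3 gives $\mathbf E\|\Phi_\omega\|_*^2\le C_\eta b$. A product of $j$ distinct coordinates of $\vartheta$ has pure Hermite degree $j$, and conditioning on $g$ preserves this degree. Hence $\langle T,\Lambda\rangle=\int'\langle\tilde V_\omega,QV_\omega\rangle$.

The degree $j$ components of two of these conditional expectations are paired through $(O_\omega O_{\omega'}^T)^{\otimes j}$ (see [8, Chapter 4]). Therefore
$$\mathbf E|L'|^2\le C_\eta n\int'\!\!\int'\|O_\omega O_{\omega'}^T\|^3\le C_\eta n^7\sum_{i,j}\iint\big|(V_\omega V_{\omega'}^T)_{ij}\big|^3.$$
For fixed $\omega,i,j$, the last entry has the form $\langle q,D_jZ'e_{x'}\rangle$ with $|q|\le1$, where $Z'$ uses the signs of $\omega'$. For each $x'$ its second moment is at most $h^{-20}$, and these moments sum over $x'$ to at most $C$. By Khinchin's inequality in each of the twenty blocks, its third absolute moments sum to at most $Ch^{-10}$. Thus $\mathbf E|L'|^2\le C_\eta d/n$.

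Now use (5), (8), (9), (11) and $\sqrt b\le b/\sqrt K$. They give
$$\int'\|V_\omega\|_2^2\le\big(C\eta^2+C_\eta K^{-1/2}+o(1)\big)n\rho d.$$
When $b>K$, we also have
$$b=\|V_\omega\|_2^2-\operatorname{tr}\Gamma_\omega\le\|V_\omega\|_2^2+b/2+h\|\Gamma_\omega\|_2^2/(2K).$$
This proves (10).

For small $\eta$, (8) and (10) imply $\rho\le CK/n$. This settles the proposition when $s$ is bounded. We may therefore assume that $s$ is large in terms of $\eta$ and $K$, and that $s\le\nu^{1/10}$.

*Step 2.* For each integer $j\in[s/2,2s]$, let $V_{\omega,j}$ have rows $T^TD_SZe_x$, where $S\subset A(x)$ and $|S|=j$. As before, its Gram matrix is a diagonal matrix plus a term $\Gamma_{\omega,j}$ that comes from $\Sigma_1$. The diagonal matrix has entries
$$h^{-1}\sum_{x'}(D_Se_x)_{x'}^2\,b(x').$$
Let $\Delta'$ be the part contributed by the $x'$ with $b(x')>K$. The remainder is at most $K/h\le s^4/n$.

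Apply (6) with $G_0=(2s^4/n)I$ and $G_1=\Delta'+n\Gamma_{\omega,j}^2/(4s^4)$. Call the truncated rows $v_S$. By (3), (7) and Lemma 9,
$$\int\sum_{s/2\le|S|\le2s}\pi_x(S)\,|v_S-T^TD_SZe_x|^2\le\frac1h\sum_{b(x')>K}M_{x'x'}\,b(x')+\frac{C\rho d}s\le C\Big(\eta^2+\frac1s\Big)\rho d.\tag{12}$$
The last inequality uses (10) where $M_{x'x'}\le2$. Elsewhere it uses $b\le h$ and the remark after Lemma 7.

For $t=(x,\xi,\theta)$, put $\phi_t=\tilde Z\tilde R_\theta e_x$. Put $v_t=\sum_{s/2\le|S|\le2s}c_Sv_S$ if $x$ is regular, and $v_t=0$ otherwise. We compare both $v_t$ and $T^T\phi_t$ with $v_t^\circ=T^TZR_\theta e_x$, for which Lemma 7 gives
$$\int|v_t^\circ|^2=\operatorname{tr}(\Sigma WM)=(\alpha^{21}+o(1))\rho d.$$

Apply Lemma 7 to (3) with $z=2$ and $z=1/2$. By Chernoff's argument, the sets with $|S|\notin[s/2,2s]$ contribute at most $Ce^{-cs}\rho d$ to this integral. Irregular points contribute at most $e^{-cn}d$. Together with (12), this gives $\int|v_t-v_t^\circ|^2\le C(\eta^2+1/s)\rho d$.

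Next let $A,A'\in\{R(\theta_i),\tilde R(\theta_i)\}$. Lemma 3 and the symmetry of $\theta_i$ give $\mathbf EAA'^T=I+E$, with $\|E\|\le Ca^2$. By polarization, $|\operatorname{tr}E|/N\le C(a^2/\nu+a^4)$. In each of the four cases, therefore, $(1+\tau)^h=1+O(s/\nu+s^2/n)$. Lemma 7 gives
$$\operatorname{tr}\big(\Sigma\,\mathbf E(\tilde R_\theta-R_\theta)(\tilde R_\theta-R_\theta)^T\big)\le(C/s+o(1))\rho d,\qquad \operatorname{tr}\big(\Sigma\,\mathbf E\tilde R_\theta\tilde R_\theta^T\big)\le C\rho d.$$
Write $\tilde Z\tilde R_\theta-ZR_\theta=(\tilde Z-Z)\tilde R_\theta+Z(\tilde R_\theta-R_\theta)$ and use (4). This shows that $\int|T^T\phi_t-v_t^\circ|^2\le C(\eta^2+1/s)\rho d$.

We now fix $\eta$ as a small absolute constant. Then
$$\int\langle v_t,T^T\phi_t\rangle\ge c\rho d,\qquad\int|v_t|^2\le C\rho d.\tag{13}$$
Put $\kappa_t=\max(\sqrt\rho,|v_t|)$ and $z_t=v_t/\kappa_t$. Since $|v_t|^2\le4s^5/n$, we have $\kappa_t\le1$. Apply (5) to
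$$L=\int\frac{\kappa_t}u\,\sinh\big(u\langle g,z_t\rangle\big)\,e^{-u^2|z_t|^2/2}\,\phi_t.$$
Its linear part is $\int\langle g,v_t\rangle\phi_t$. By (4) and (13), $\mathbf E\|L\|_*\le C\sqrt\rho\,d/u$. The Gaussian moment generating function gives
$$\mathbf E|L'|^2=\iint\frac{\kappa_t\kappa_{t'}}{u^2}\Big(\sinh\big(u^2\langle z_t,z_{t'}\rangle\big)-u^2\langle z_t,z_{t'}\rangle\Big)\langle\phi_t,\phi_{t'}\rangle.$$

Fix $t$, and put $r=\langle z_t,v_{t'}\rangle/\sqrt\rho$. Then $|\langle z_t,z_{t'}\rangle|\le\min(1,|r|)$. As a function of $\theta'$, $r$ is zero or has the form in Lemma 8, because (6) gives $|q|^2\le4s^5/(n\rho)\le s^6$. The truncations are contractions, and $\pi_{x'}(S)$ depends on $S$ only through its size. Hence
$$\int r^2\le\rho^{-1}\|WM\|\le n^2e^{Cs}.$$
Lemma 8 now gives $\mathbf E|L'|^2\le Cd\,n^{2-s/10}e^{Cs}\le dn^{-10}$. By (5) and (13),
$$c\rho d\le C\sqrt\rho\,d/u+dn^{-5}.$$
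Thus $\rho\le C/u^2$. □

### The lower bound

**Proof (of Proposition 6)** We first attach a polynomial to a random point near the grid. Choose $x$ uniformly from $Y^n$, and $\theta$ as above. Then $\phi=\tilde R_\theta e_x$ is an evaluation vector. Put
$$\psi^\circ=\sum_{s/2\le|S|\le2s}c_SD_Se_x$$
for regular $x$, and $\psi^\circ=0$ otherwise. Under the weights $\pi_x(S)/d$, the size $|S|$ is binomial with mean $s$. Hence $\mathbf E|\psi^\circ|^2\ge1/2$, provided $s_0$ is large.

For an active node $y$, Lemma 3 gives
$$\langle\tilde R(\theta)e_y,De_y\rangle=(1+O(a))\sin\theta,\qquad\langle\tilde R(\theta)e_y,e_y\rangle=\big(1+O(a^2/\nu+a^3)\big)\cos\theta.$$
For the second formula, note that the component orthogonal to $e_y$ has squared length $\sin^2\theta+O(a^3)$. The quantities $sa$, $na^3$ and $na^2/\nu$ are bounded. Multiplying over coordinates therefore gives $\langle\psi^\circ,\phi\rangle\ge c|\psi^\circ|^2$.

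Let $\Pi$ project onto the eigenspaces of $M$ with eigenvalue at most $2$, and put $\psi=\Pi\psi^\circ$. By (3), $\mathbf E\psi^\circ\psi^{\circ T}\le M/d$. It follows that $\mathbf E\psi\psi^T\le2I/d$, and that $\mathbf E|\psi-\psi^\circ|^2=o(1)$ by Lemma 7. So the event $\langle\psi,\phi\rangle\ge c_2$ has probability at least $c_2$, for some absolute $c_2>0$. From now on we condition on this event.

For $|q|\le1$, apply Lemma 8 to $\langle\Pi q,\psi^\circ\rangle$ before conditioning. Conditioning multiplies the expectation of a nonnegative variable by at most $1/c_2$. We obtain
$$\mathbf E\langle q,\psi\rangle^2\le C|q|^2/d,\qquad\mathbf E\cosh\big(u^2\langle q,\psi\rangle\big)\le1+Cu^4|q|^2/d.\tag{14}$$
Take $m$ independent copies $(\psi_j,\phi_j)$ and independent uniform signs $\sigma_j$. Put $f_\sigma=\sum_j\sigma_j\psi_j$ and $\rho=m/d\ge u^{-2}$. Applying (14) to $q/(u\sqrt\rho)$ gives
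$$\mathbf E\exp\big(u|\langle q,f_\sigma\rangle|/\sqrt\rho\big)\le2e^{Cu^2}\qquad(|q|\le1).\tag{15}$$

Take the nets of Lemma 3, with $\{0\}$ as net number zero. Join each member of net $i$ to a nearest member of net $i-1$. This gives at most $de^{Ciu^2}$ differences $q$, each of length at most $2^{1-i}$. Define the *label* of $\sigma$ to be the list of the integers nearest to
$$\frac{\langle q,f_\sigma\rangle}{C_1\,i\,2^{1-i}u\sqrt\rho}\quad\text{for all these }i,q,\qquad\text{and}\qquad\frac1{c_2}\sum_{l\ne j}\sigma_l\langle\psi_l,\phi_j\rangle\quad\text{for }j\le m.$$

An integer-valued random variable $J$ has entropy at most $C\sqrt{\mathbf E|J|}$, by comparison of $|J|$ with a geometric variable. By (15), an entry of the first kind thus has entropy at most $Ce^{Cu^2-C_1iu^2/4}$. For a large absolute constant $C_1$, these entropies sum to at most $de^{-u^2}\le m/10$. By (14), an entry of the second kind has entropy at most $C\rho^{1/4}\le1/10$.

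We can therefore fix the pairs $(\psi_j,\phi_j)$ so that the label has entropy at most $m/5$. At least $2^{4m/5}$ sign vectors then share a label. By Sauer's lemma, they realize every sign pattern on some set of at least $m/10$ indices.

Given a pattern on this set, choose $\sigma$ and $\sigma'$ with the common label that extend the pattern and its negative. Put $f=(f_\sigma-f_{\sigma'})/2$. Summing along the nets gives $\|f\|_\infty\le Cu\sqrt\rho$. The entries of the second kind give $\sigma_j\langle f,\phi_j\rangle\ge c_2/2$ at each chosen index. Dividing $f$ by $Cu\sqrt\rho$ completes the proof. □

## 4 Example

Consider the continuous $[0,1]$-valued functions that are multilinear on each cell of the grid $Y^n$. This class also has $d$ parameters, and it shatters the whole grid at scale $1/2$. The proof of Theorem 4(b) shows that its sample complexity is of order $(d+\log(1/\delta))/\epsilon^2$.

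For $\nu=2$, both this class and $\mathcal P_{n,2}$ are determined by their values on $\{-1,0,1\}^n$. At fixed confidence, the piecewise multilinear functions need $\Theta(3^n/\epsilon^2)$ examples, and the polynomials need $\Theta(3^n/(n\epsilon^2))$.

As the tradeoff of [3] suggests, the polynomials pay in approximation error. Label the grid by independent fair bits, and give it the uniform distribution. A piecewise multilinear function fits these labels exactly. By (2), the best member of $\mathcal P_{n,\nu}$ has expected error at least $1/2-C/\sqrt\lambda$, while the constant $1/2$ has error $1/2$.

## 5 Conclusions

For learning with bounded tensor-product polynomials, the effective number of parameters is $(\nu+1)^n/(n\log\min(n,\nu))$. Three questions remain. Our lower bound on the fat-shattering function covers $\gamma\le\gamma_0$; does the same formula hold up to $\gamma=1/2$? The shattered sets are random; can they be constructed explicitly? Finally, what is the corresponding formula when the total degree is restricted?

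## Appendix

### Proof of Lemma 3

We use the following classical facts [4, 13].

- There are at least $c\nu$ active nodes, and they are $c/\nu$-separated.
- On $[-3/4,3/4]$, $|P_\nu|\le C\nu^{-1/2}$ and $|P_\nu''|\le C\nu^{3/2}$.
- The Gauss–Lobatto weights $\mu_y=2/(\nu(\nu+1)P_\nu(y)^2)$ sum to $2$ and are at most $C/\nu$.
- If $\deg q\le\nu$, then $\int_{-1}^1q^2\le\sum_y\mu_yq(y)^2$ and $\int_{-1}^1(1-t^2)^j(q^{(j)})^2\le(\nu+j)^{2j}\int_{-1}^1q^2$.

At an interior node, $|\ell|$ has a maximum, so $\ell'(y)\perp e_y$. Legendre's equation gives $\ell_y''(y)=-\nu(\nu+1)/(3(1-y^2))$. Differentiating (1) twice then gives
$$|\ell'(y)|^2=\frac{\nu(\nu+1)}{1-y^2}\Big(\frac13-P_\nu(y)^2\Big).$$
This never vanishes, because interpolation reproduces the polynomial $t$. Hence $|\ell'(y)|\asymp\nu$ at active nodes.

For $|\theta|\le c$, the points $t_y=y+\theta/|\ell'(y)|$ are $c/\nu$-separated and lie in $[-2/3,2/3]$. For $j=1,2$, it follows that
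$$\sum_yq^{(j)}(t_y)^2\le C\int_{-3/4}^{3/4}\Big(\nu\,(q^{(j)})^2+\nu^{-1}(q^{(j+1)})^2\Big)\le C\nu^{2j}|q|^2.$$
Thus $\|D\|\le C$ and $\|\tilde R''(\theta)\|\le C$. Also $|P_\nu'(t_y)|\le C\sqrt\nu\,|\theta|$. Taylor's theorem and (1) now give Part 1.

For small $\theta$, Taylor's theorem and Bernstein's inequality give $\|e_y+\theta De_y-\ell(t_y)\|_*\le C\theta^2$. For other $\theta$, use $\|De_y\|_*\le C$. This proves Part 2.

For Part 3, put $\epsilon=2^{-i}$ and $t=\cos\vartheta$. By Bernstein's inequality, $\ell(\cos\vartheta)$ is $\nu$-Lipschitz in $\vartheta$. A product grid therefore gives an $\epsilon$-net of size $d(Cn/\epsilon)^n$. It remains to find one of size $d(C\nu/\epsilon)^{Cn}$.

By (1), $1-|\ell|^2=w^2$, where $w(\vartheta)=\sin\vartheta\,P_\nu'(\cos\vartheta)/\sqrt{\nu(\nu+1)}$. This trigonometric polynomial has degree $\nu$ and $2\nu$ distinct zeros, so $|w|$ is unimodal between consecutive zeros. At a zero, Legendre's equation gives $|w'|\ge\frac12\sqrt{2/\mu_y}\ge\frac12$. Everywhere $|w''|\le\nu^2$. Hence $|w(\vartheta)|$ is at least $c\nu^{-2}$ times the distance from $\vartheta$ to the nearest zero.

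An evaluation vector of length at least $\epsilon$ has $\sum_jw(\vartheta_j)^2\le2\ln(1/\epsilon)$. Its angles therefore lie in one of $d$ Euclidean balls of radius $C\nu^2/\epsilon$.

Since the coordinates of $\ell$ sum to one, $|\ell|\ge N^{-1/2}$, so $\ell/|\ell|$ is $C\nu^2$-Lipschitz. For unit vectors,
$$\Big|\bigotimes_jp_j-\bigotimes_jp_j'\Big|^2\le\sum_j|p_j-p_j'|^2.$$
Cover each ball at scale $c\epsilon/\nu^2$, and round the length of the evaluation vector to a multiple of $\epsilon/2$. Adding the zero vector gives a cover of the required size. At the cost of changing constants, its centres may be taken to be evaluation vectors. □

### Proof of Lemma 7

Write $(I+E)/(1+\tau)=I+E'$. Then $\operatorname{tr}E'=0$ and $\|E'\|\le\epsilon:=Cs/n$. We have $X-I=\sum_{S\ne\emptyset}\prod_{i\in S}E_i'$.

Expand $\|X-I\|_4^4$ over quadruples of nonempty sets $S_1,\dots,S_4$. A term vanishes if some coordinate lies in exactly one set. Otherwise it is at most $d\epsilon^{\sum_l|S_l|}$ in absolute value. Grouping terms by the size of the union gives
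$$\|X-I\|_4^4\le d\Big(n\epsilon^4+\sum_{j\ge2}\binom nj(11\epsilon^2)^j\Big)\le Cds^4/n^2.$$
The matrix $W$ is the product of the 21 bounded factors $W_j=h^{-1}\sum_{I_j}D_iD_i^T$. Since $\operatorname{tr}DD^T=\alpha N$, the same expansion gives $\|W_j-\alpha I\|_4^4\le Cd/n^2$. The first assertion follows by the triangle inequality.

By Hölder's inequality, the error in either trace is at most $(\rho d)^{3/4}(Cds^4/n^2)^{1/4}=o(\rho d)$. □

### Proof of Lemma 8

The constants $c,C$ in this proof do not depend on $s_0$ or $c_0$, and we take $c_0\le1$.

For $p\ge2$, Minkowski's integral inequality shows that norms of maps from $\ell_2$ to $L_p$ are submultiplicative under tensor products. In one coordinate we have
$$\|q_0\cos\theta+q_1\sin\theta\|_{L_p}^2\le q_0^2+pa^2q_1^2,\qquad \mathbf E|q_0\cos\theta+q_1\sin\theta|^p\le\frac{C|q|^p}{a\sqrt p}.$$
The first is Bonami's two-point inequality, applied conditionally on $|\theta|$. The second follows from $\int_0^\pi|\cos\theta|^p\,d\theta\le C/\sqrt p$. Hence
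$$\|r\|_{L_p}^2\le\sum_S(pa^2)^{|S|}q_S^2,\qquad\mathbf E|r|^p\le|q|^p\Big(\frac C{a\sqrt p}\Big)^{|A(x)|}.\tag{16}$$
Since $\mathbf Er^2=\sum\pi_x(S)q_S^2$ and $|S|\le2s$, the first bound gives $\|r\|_{L_4}^2\le C^s\mathbf Er^2$. By the Cauchy–Schwarz inequality, the sum in the lemma is at most
$$C^su^4\,\mathbf Er^2\sum_{p\ge1}\frac{u^{2p}}{p!}\,m_p,\qquad\text{where } m_p=\big(\mathbf E\min(1,|r|)^{2p}\big)^{1/2}.$$
The sequence $m_p$ is nonincreasing. Put $p_1=\lfloor e^{-8}/(2a^2)\rfloor\asymp n/s$ and $p_2=\lceil n/\sqrt s\rceil$, and take $s_0$ large.

For $p\le p_1$, (16) gives $m_p\le\big(s^3(2pa^2)^{s/4}\big)^p$. The $p$th term of the series is then at most
$$\big(Cs^5(2pa^2)^{s/4-1}\big)^p\le(2pa^2)^{ps/5}\le(2a^2)^{s/5}\le n^{-s/6}.$$

For $p_1<p\le p_2$, we have $m_p\le m_{p_1}\le e^{-sp_1}\le e^{-cn}$. Also
$$\sum_{p\le p_2}u^{2p}/p!\le\exp\big(Cn\log s/\sqrt s\big).$$
So these terms total at most $e^{-cn/2}$.

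For $p>p_2$, the second bound in (16) and the regularity of $x$ give
$$m_p\le s^{3p_2}(Cs^{-1/4})^{|A(x)|/2}\le s^{-cn}.$$
These terms total at most $e^{u^2}s^{-cn}\le s^{-cn/2}$, if $c_0$ is small.

The series is therefore at most $2n^{1-s/6}$. Finally, $2C^su^4n^{1-s/6}\le n^{-s/10}$ for large $s_0$ and $n$. □

### Proof of Lemma 9

For a set $J$ of coordinates, let $\Sigma^J$ retain those entries $\Sigma_{yy'}$ for which the grid points $y,y'$ differ exactly in $J$. It contributes to $\langle D_Ue_x,\Sigma_1D_{U'}e_x\rangle$ only if $J\ne\emptyset$ and
$$U\triangle U'\subset J\subset U\cup U'.$$
Apply the Cauchy–Schwarz inequality with weights $|U|^{-|J\cap U\cap U'|}$, whose sum is at most $e$. This gives
$$\langle D_Ue_x,\Sigma_1D_{U'}e_x\rangle^2\le e\sum_J(Cs)^{|J|}\langle D_Ue_x,\Sigma^JD_{U'}e_x\rangle^2.$$

Fix $J$ and the pair $(U\cap J,U'\cap J)$, for which there are at most $3^{|J|}$ choices. These two sets have equal size and cover $J$. Each element of $U\cap J$ carries a weight $1/h$ or $\beta$. Together they carry at most $(Cs/n)^{\lceil|J|/2\rceil}$. Discard any factors $1-\beta$ that come from $J$.

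Outside $J$, the sets $U$ and $U'$ agree, and $\Sigma^J$ is diagonal. In each coordinate $i\in U\setminus J$, the inner product therefore averages over $y_i$ with weights $(De_{x_i})_{y_i}^2$. By Jensen's inequality, we may square before averaging.

With the coordinates of $y$ outside $J$ fixed, let $G$ be the corresponding block of $\Sigma^J$. Summing the squared inner product over the coordinates of $x$ in $J$ gives at most
$$\|GD_{U'\cap J}\|_2^2\le C^{|J|}\|G\|_2^2.$$

Now sum the weights over $U\setminus J$ and over the remaining coordinates of $x$. A block $I_j$ that misses $J$ contributes $h^{-1}\sum_{i\in I_j}(DD^T)_{y_iy_i}\le C$. A coordinate $i\in I_*\setminus J$ contributes at most $(I-\beta P+\beta DD^T)_{y_iy_i}$. The product of these last factors is at most $2^{|J|}M_{yy}$.

The sum in the lemma is therefore at most
$$C\sum_{J\ne\emptyset}(Cs)^{|J|}\Big(\frac{Cs}n\Big)^{\lceil|J|/2\rceil}\sum_{y,y'}M_{yy}(\Sigma^J_{yy'})^2\le\frac{Cs^3}n\sum_yM_{yy}(\Sigma^2)_{yy}.$$
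Since $\Sigma^2\le\Sigma$, the last sum is at most $\operatorname{tr}(\Sigma_0M)$. This is at most $2\rho d$ by Lemma 7.

For sets disjoint from $I_*$, the same argument applies with $1$ in place of $s$ and $I$ in place of $M$. □
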